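# Personalized Federated Learning of Wide, Smooth, Norm-Bounded Networks of Constant Depth in Fixed Polynomial Time via Random Gaussian Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial personalization trains one deep body for all clients and a private linear head for each. Its general theory stops at stationary points and treats heterogeneity as a cost. We show that random covariate shift makes the problem globally tractable.

Suppose that each client has Gaussian inputs with an independent Gaussian mean shift of any fixed strength. Its labels are bounded and follow a client-specific rule, drawn from an arbitrary distribution independently of the shift. We give a decentralized algorithm, DFedTree, whose expected personal squared risk is within $\varepsilon$ of that of the best shared network with private linear heads chosen without seeing the shifts. The comparison is with all networks of fixed depth, bounded spectral norms and uniformly analytic activations, such as tanh or GELU.

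The number of clients and the running time are **polynomial in the dimension and the width, with absolute exponents**, times a factor quasi-polynomial in $1/\varepsilon$. The learned body is a polynomial network, trained on four samples per client. Without the shift, no statistical query algorithm has such a guarantee, even for one neuron. To our knowledge, the bound is new even for learners that may query labels at inputs of their choice.

## 1 Introduction

Shi et al. [1] proposed decentralized partial model training. Clients average a deep body with their neighbors and keep a linear head private. They argue that this gives good representations on heterogeneous data, and support the claim with experiments. Their theorems, like those of [2], bound a gradient norm. The bounds worsen with heterogeneity, and generalization is left open.

**Motivation.** A small gradient says little about a representation. The desired guarantee is that personal risk approaches that of the *best* deep body with the best heads.

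On homogeneous data this meets a computational barrier. For Gaussian inputs in $\mathbb R^d$, agnostically learning even one neuron by statistical queries costs a power of $d$ that grows without bound as the error decreases [8]. Random shifts [10] and label queries [9] remove this barrier for functions of a few directions. A body whose layers are as wide as the input is not such a function. This leads to our question:

> *Can the differences between clients be used to compete with the best deep, wide body at a fixed polynomial cost?*

**Contributions.** We answer yes for randomly shifted Gaussian inputs and for smooth networks of bounded depth and spectral norm.

- We propose DFedTree, which grows a shared body layer by layer over any connected graph. Heads are never communicated.
- We prove a global bound on its population risk (Theorem 1). For width $K$ and $k$ outputs, it needs $\Lambda K^2(d+K^2)^2$ clients with four samples each, and $\Lambda k$ samples to fit a head. The factor $\Lambda$ is independent of $d$, $K$ and $k$. We assume no realizability, no task diversity, and no randomness or conditioning of the weights.
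- We deduce an agnostic label-query learner for the same networks under the Gaussian distribution, again with absolute exponents (Corollary 1).
- We show that statistical query algorithms need the heterogeneity. The guarantee fails for identically distributed clients with the same pooled distribution (Theorem 2).

## 2 Related Work

**Partial Personalization in FL.** Stationarity is analyzed in [2] with a server and in [1] without one. Recovery of a linear body under task diversity is studied in [3, 4, 5]. Multiplying two independent estimates from one client, as we do, is standard there [4, 5].

**Learning Neural Networks.** Polynomial regression [6] learns our class in time $d^{O(D)}$, where the degree $D$ grows with the depth, the norms and $1/\varepsilon$. For random networks of constant depth, [7] also obtains an exponent that depends on $\varepsilon$. Diakonikolas and Kane [16] obtain a fixed polynomial for positive combinations of ReLUs, with one hidden layer and realizable labels.

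**Shifts, Correlated Samples and Queries.** Randomly perturbed distributions [11] and correlated pairs of examples [12] make several Boolean classes easier to learn. Cornacchia, Mikulincer and Mossel [10] show that a random shift makes single-index models and juntas easy.

**Tree Tensors.** Our truncation is a form of the hierarchical SVD [13]. Related recursions appear in the agnostic learning of matrix product states [14] and in implicit moment methods [15, 16]. Layerwise construction of product features appears in [17, 18], and [19] relates deep architectures to tree tensors. Our outer loop uses an energy-increment argument in the style of [20].

The closest work is that of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [9]. They use label queries to estimate second moments of smoothed gradients. They then agnostically learn Lipschitz functions of $K$ Gaussian directions in time $\mathrm{poly}(d)\,K^{\mathrm{poly}(1/\varepsilon)}$. Our first layer uses the same kind of matrix. Their result includes ReLU networks, but for $K\ge d$ it gives no improvement over polynomial regression. For smooth networks, we remove $\varepsilon$ from the exponent of $K$, and we need no queries.

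## 3 Methodology

### 3.1 Problem Setup

**Decentralized Federated Learning.** There are $m$ clients on a connected undirected graph.

**Definition 1 (Gossip matrix).** The matrix $W\in[0,1]^{m\times m}$ is symmetric and stochastic, and its off-diagonal entries vanish outside the edges. It satisfies $\lambda:=\|W-\mathbf 1\mathbf 1^\top/m\|_{\rm op}<1$.

Client $i$ has a shift $\zeta_i\in\mathbb R^d$ and a *labeling rule*, that is, a conditional law of $y$ given $x$. Write $f_i(x)$ for its mean. The client's samples are independent, with
$$x=\sqrt\tau\,\zeta_i+\sqrt{1-\tau}\,z,\qquad z\sim N(0,I_d). \tag{1}$$
The shifts will be standard Gaussian. The pooled input law is then $N(0,I_d)$ for every heterogeneity level $\tau$.

**Partially Personalized Models.** A body of depth $\ell$ is a map $\phi=h_\ell$, where
$$h_0=x,\qquad h_l=\sigma_l(\Theta_lh_{l-1}+b_l).$$
The layers $h_1,\dots,h_\ell$ have at most $K$ neurons, and the last has at most $k\le K$. Activations act coordinatewise and may differ between neurons. Our benchmark is the population form of the objective in [1]:
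$$\mathrm{OPT}=\inf_\phi\ \mathbb E_{\rm rule}\ \inf_{v_0\in\mathbb R,\ \|v\|\le1}\ \mathbb E_{\zeta,x,y}\big(y-v_0-\langle v,\phi(x)\rangle\big)^2. \tag{2}$$
Here $\phi$ ranges over the bodies allowed by Assumption 2 below. A benchmark head may depend on the client's rule but not on its shift. Thus OPT does not depend on $\tau$.

**Notation.** Tensors in $(\mathbb R^d)^{\otimes j}$ carry the Frobenius norm, and $\mathrm{Sym}$ is the orthogonal projection onto symmetric tensors. For a symmetric $F$ and a tensor $a$ of order $q$, let $F[a]$ be the contraction of $a$ with $q$ legs of $F$.

The Hermite tensors $H_j$ are the symmetric tensors defined by
$$e^{\langle t,x\rangle-\|t\|^2/2}=\sum_j\frac{\langle H_j(x),t^{\otimes j}\rangle}{\sqrt{j!}}.$$
Norms of functions are taken in $L^2(N(0,I_d))$. With $\hat f_j=\mathbb E[fH_j]$, we have $f=\sum_j\langle\hat f_j,H_j\rangle$ and $\|f\|^2=\sum_j\|\hat f_j\|^2$.

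### 3.2 The DFedTree Algorithm

A random client has the local Hermite tensors
$$T_q=\mathbb E_z\big[f(\sqrt\tau\zeta+\sqrt{1-\tau}z)\,H_q(z)\big].$$
Let $M_q=\mathbb E[T_qT_q^\top]$, an operator on $(\mathbb R^d)^{\otimes q}$. We never store it. We only estimate compressions $\Phi^\top M_q\Phi$, where the columns of $\Phi$ are unit tensors.

**Local Statistics.** Draw independent $e_1,\dots,e_q\sim N(0,I_d)$ with average $\bar e$, and define the random product tensor
$$s_q(w)=\sqrt{q^q/q!}\ \bigotimes_{l=1}^q\big(w/\sqrt q+e_l-\bar e\big).$$
From a sample $(x,y)$ and a second input $\tilde x$, a client computes
$$o=2^{q/2}\,y\,\Phi^\top s_q\!\left(\frac{x-\tilde x}{\sqrt{2(1-\tau)}}\right).$$
It computes $o'$ in the same way from two more samples and fresh noise. We use three statistics, each symmetrized.

- **(S1)** The matrix $oo'^\top$. Its mean is $\Phi^\top M_q\Phi$, by Lemma 1.
- **(S2)** The matrix $\bar\Psi^\top gg^\top\bar\Psi$, where the columns of $\bar\Psi$ have order $j$ and $g$ is a tensor product of $j$ independent standard Gaussian vectors. Its mean is $\bar\Psi^\top\bar\Psi$.
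- **(S3)** The matrix $\langle Z,g\otimes g''\rangle\langle Z,g'\otimes g''\rangle\,\Phi^\top gg'^\top\Phi$. Here $Z$ is a random symmetric tensor of order $j$, and $g,g',g''$ are independent Gaussian products of orders $q,q,j-q$. Its mean is $\Phi^\top N_q\Phi$, where $\langle a,N_qa\rangle:=\mathbb E\|Z[a]\|^2$.

Only (S1) uses data. It has a direct meaning for personalization. For a candidate layer $E$ with orthonormal columns, $\langle E^\top o,E^\top o'\rangle$ scores a private head, fitted on one pair of samples, against the other pair.

**Communication.** To *estimate* a matrix, a fresh group of $m_0$ clients forms the corresponding statistic and multiplies it by $m/m_0$. The other clients start from zero.

The network runs $T=\lceil2\log m/(1-\lambda)\rceil$ gossip steps. In $T$ further rounds, everyone adopts the value held by the client of smallest index. The result is projected onto the positive semidefinite cone.

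> **Algorithm 1: DFedTree.** The parameters $D,R,S,S',\delta,m_0$ are set in (3) and (4).
>
> For $j=1,\dots,D$, start with an empty matrix $\Psi$ and make $R$ passes of Steps 1–3.
>
> 1. **Calibrate.** Let $\bar\Psi=\mathrm{Sym}\,\Psi$. Estimate $\hat G\approx\bar\Psi^\top\bar\Psi$ and $\hat M\approx\Psi^\top M_j\Psi$. Put
> $$\Sigma=(I+\hat G)^{-1}\hat M(I+\hat G)^{-1}+3S\delta I.$$
> Define $N_q$ from $Z=\bar\Psi\Sigma^{1/2}\xi$, with $\xi$ standard Gaussian. In the first pass, $Z=0$.
> 2. **Grow layers.** Visit all ordered full binary trees $t$ with $q\le j$ leaves, by increasing $q$. Let $\Phi_t=I_d$ if $q=1$. Otherwise let $\Phi_t=U_{t'}\otimes U_{t''}$, where $t',t''$ are the two subtrees. Estimate $\Phi_t^\top(M_q+N_q)\Phi_t$. Let $E_t$ hold its top $RK$ orthonormal eigenvectors if $q<j$, and its top $Rk$ if $q=j$, keeping all if there are fewer. Set $U_t=\Phi_tE_t$.
> 3. **Append** to $\Psi$ the blocks $U_t$ of all trees with $j$ leaves.
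>
> Call the final matrix $\Psi_j$.
>
> **Shared body.** Output $\psi(x)=\big(1,\Psi_1^\top\bar s_1(x),\dots,\Psi_D^\top\bar s_D(x)\big)$. Here $\bar s_j$ averages $S'$ independent copies of $s_j$, whose noise is drawn once and shared.
>
> **Personal head.** Each client regresses $y$ on $\psi(x)$ by the leverage-corrected least squares rule of Lemma 7.

Only the matrices $E_t$ are stored. To apply $U_t^\top$ to a product tensor, one evaluates $E_t^\top(\text{left}\otimes\text{right})$ up the tree. Thus $\psi$ is a network of bilinear layers. Symmetrized features cost a further factor of $j!$.

## 4 Theoretical Analysis

**Assumption 1 (Random shifts).** The level $\tau\in(0,1/2]$ is known. The shifts are i.i.d. $N(0,I_d)$. The labeling rules are i.i.d. from an arbitrary distribution and independent of the shifts. Labels lie in $[-1,1]$.

**Assumption 2 (Benchmark bodies).** For some $B\ge1$, every layer has $\|\Theta_l\|_{\rm op}\le B$. Every activation satisfies $\sup|\sigma^{(r)}|\le r!\,B^r$ for all $r\ge1$. Biases are arbitrary.

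By Cauchy's estimate, Assumption 2 covers tanh, sigmoid, softplus, SiLU and GELU with an absolute $B$. It also covers the identity, and hence skip connections. Inputs have norm about $\sqrt d$, so the norm bound allows preactivations of order one throughout a layer of width $d$.

**About the Challenges of the Analysis.** There are three obstacles.

First, a tensor of order $j$ has $d^j$ entries, and the pooled distribution may have no lower-order signal that points to the useful ones. Second moments across clients supply this signal, because they dominate all partial traces of the higher tensors (Lemma 2).

Second, the Hermite tensors of a deep network need not have low rank. We show that they are mixtures of low-rank tree tensors, with total weight independent of dimension and width (Lemma 3).

Third, truncating each tree separately can destroy cancellations between trees, so we must iterate on residuals. A client with four samples cannot compute its residual. Calibration replaces the residuals by a computable upper bound of constant trace (Lemma 4).

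Set
$$\Gamma=\ell B^{2\ell},\qquad \nu=\lceil\log(10/\varepsilon)\rceil,\qquad D=\lceil15\nu^2\Gamma^2\rceil,\qquad\Lambda=(D/\tau)^{cD}, \tag{3}$$
where $c$ is a sufficiently large absolute constant. We count real arithmetic operations, with cubic cost for an eigendecomposition.

**Theorem 1 (Global risk bound for DFedTree).** *Let Assumptions 1–2 hold, let $\varepsilon\in(0,1/2)$, and let $m\ge\Lambda K^2(d+K^2)^2$. For every gossip matrix, the following hold.*

1. *Training the body uses at most four samples per client and $\Lambda\log m/(1-\lambda)$ communication rounds. Each message has at most $\Lambda(d+K^2)^2$ entries. Apart from combining messages, each client performs at most $\Lambda(d+K)^c$ operations.*
2. *The body $\psi$ has at most $\Lambda k$ outputs and can be evaluated in $\Lambda(d+K)^c$ operations.*
3. *Take any client, present or new, whose samples were not used for the body. If it fits its head on $n\ge\Lambda k$ samples, then its prediction $\hat y$ on a fresh sample from its own distribution satisfies*
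$$\mathbb E(y-\hat y)^2\le\mathrm{OPT}+\varepsilon.$$

*The expectation is over the clients, the samples and the algorithm.*

**Remark 1.** For fixed $\ell,B,\tau$, we have $\Lambda=\exp(\tilde O(\log^2(1/\varepsilon)))$. The head's sample size is independent of both the input dimension and the hidden width. Two runs on disjoint sets of training clients give every client a body to which part 3 applies.

**Corollary 1 (Label queries).** *Fix one labeling rule with labels in $[-1,1]$, and suppose that a label can be drawn at any chosen input. With $\Lambda^{O(1)}(d+K)^{O(1)}$ queries and operations, where $\tau=1/2$ in (3), one can learn a predictor whose expected squared risk under $N(0,I_d)$ is at most $\mathrm{OPT}+\varepsilon$.*

A *statistical algorithm* may request the mean of any $[-1,1]$-valued function of $n$ samples from one client. Answers may be wrong by a given tolerance. The algorithm outputs a rule that predicts from $n-1$ local samples.

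**Theorem 2 (Homogeneous clients are harder).** *Let $\tau=0$. For every $a>0$ there is an $\varepsilon>0$ with the following property. For every fixed $n$ and all large $d$, no statistical algorithm making at most $e^{\sqrt d}$ queries of tolerance $d^{-a}$ guarantees expected risk at most $\mathrm{OPT}+\varepsilon$. This holds even if all clients have the same rule and the benchmark is one tanh neuron.*

**Remark 2.** Theorem 2 adapts the standard argument of [8, 22], and we include it for comparison. DFedTree needs the means in (S1) only to inverse-polynomial accuracy, and their entries have second moments at most $\Lambda$ (Lemma 5). After truncating these entries, it is a statistical algorithm of tolerance $\Lambda^{-O(1)}(d+K)^{-O(1)}$. The two theorems therefore separate $\tau>0$ from $\tau=0$ within one model of computation.

## 5 Conclusion

Under random Gaussian shifts, decentralized partial personalization can compete with every smooth body of bounded depth and norm, at a fixed polynomial cost in dimension and width. The variation between clients identifies which features to keep at each layer.

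**Limitations.** The guarantee is for DFedTree and does not extend to the gradient methods DFedAlt and DFedSalt of [1]. The learned body lies outside the benchmark class. The factor $\Lambda$ is large and, for $B>1$, doubly exponential in the depth, so we make no practical claim. ReLU activations, normalization layers, non-Gaussian inputs and pure label skew are not covered.

**Broader Impacts.** Heads and raw samples stay local, but we prove no privacy guarantee for the exchanged statistics.

---

# Supplementary Material

## A Proof of Theoretical Analysis

The parameters are
$$\begin{gathered}
R=\lceil3600\,D^{2D+4}\tau^{-D}\varepsilon^{-2}\rceil,\qquad S=4^DR,\qquad S'=\lceil5De^DS/\varepsilon\rceil,\\
\delta=\frac1{6S^2RK},\qquad p=\max\{d,R^2K^2,SRk\},\qquad m_0=\Big\lceil\frac{40DSp^27^{5D}}{\varepsilon\delta^2}\Big\rceil.
\end{gathered}\tag{4}$$
Since $1/\varepsilon\le e^D$, the numbers $R,S,S'$ are $(D/\tau)^{O(D)}$.

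There are at most $4^D$ trees with at most $D$ leaves. By induction, every $\Phi_t$ and $U_t$ has orthonormal columns. Each $\Psi$ has at most $S$ blocks, so $\|\Psi\|_{\rm op}^2\le S$ and $\Psi$ has at most $SRk$ columns.

The algorithm makes at most $2DS$ estimates, each of size at most $p\times p$. Call an estimate *accurate* if its Frobenius error is at most $\delta$.

### A.1 Preliminary Lemmas

**Lemma 1 (Splitting).** *Let $w,z$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. Then*
$$\mathbb E[s_q(w)\mid z]=\rho^qH_q(z),\qquad \mathbb E\langle a,s_q(w)\rangle^2\le e^q\|a\|^2.$$

*Proof.* The vectors $g_l=w/\sqrt q+e_l-\bar e$ are independent standard Gaussians, as their covariances show. The second moment is therefore $(q^q/q!)\|a\|^2\le e^q\|a\|^2$.

Each $g_l$ has cross-covariance $\rho q^{-1/2}I$ with $z$. With $t=\rho q^{-1/2}\sum_lt_l$, this gives
$$\mathbb E\Big[e^{\sum_l(\langle t_l,g_l\rangle-\|t_l\|^2/2)}\,\Big|\,z\Big]=e^{\langle t,z\rangle-\|t\|^2/2}.$$
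Comparing the terms linear in each $t_l$ yields $\mathbb E[\bigotimes_lg_l\mid z]=\rho^qq^{-q/2}\sqrt{q!}\,H_q(z)$. ∎

In (S1) the shift cancels, so the argument of $s_q$ is $(z-\tilde z)/\sqrt2$ and $\rho=2^{-1/2}$. Given the client, $o$ and $o'$ are independent with mean $\Phi^\top T_q$. Hence (S1) has the stated mean.

**Lemma 2 (Heterogeneity dominates partial traces).** *We have $\operatorname{tr}M_q\le1$. For $1\le q\le j\le D$ and every tensor $a$ of order $q$,*
$$\mathbb E\|\hat f_j[a]\|^2\le\tau^{-D}\langle a,M_qa\rangle.$$

*Proof.* Parseval's identity and $|f|\le1$ give $\|T_q\|\le1$.

Put $\pi_{jq}=\binom jq(1-\tau)^q\tau^{j-q}$. The Hermite generating function factorizes under (1), so
$$H_j(x)=\sum_{q\le j}\sqrt{\pi_{jq}}\ \mathrm{Sym}\big(H_q(z)\otimes H_{j-q}(\zeta)\big).$$
It follows that
$$\langle T_q,a\rangle=\sum_{j\ge q}\sqrt{\pi_{jq}}\,\big\langle\hat f_j[a],H_{j-q}(\zeta)\big\rangle.$$
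Since $\zeta$ is independent of $f$, orthogonality gives
$$\langle a,M_qa\rangle=\sum_{j\ge q}\pi_{jq}\,\mathbb E\|\hat f_j[a]\|^2.$$
Finally, $\pi_{jq}\ge\tau^D$ for $j\le D$, because $\tau\le1/2$. ∎

Consider an ordered full binary tree whose leaves are the $j$ legs of a tensor. Let $I_\omega$ be the set of legs below a node $\omega$. A linear map $A$ into $(\mathbb R^d)^{\otimes j}$ is a **tree map** for this tree if $\|A\|_{\rm op}\le1$ and every non-root node has a subspace $\mathcal S_\omega\subset(\mathbb R^d)^{\otimes I_\omega}$ with
$$\dim\mathcal S_\omega\le K,\qquad\operatorname{range}A\subset\mathcal S_\omega\otimes(\mathbb R^d)^{\otimes I_\omega^c}.$$

**Lemma 3 (Networks are mixtures of tree maps).** *Let $\phi$ satisfy Assumption 2 and let $j\ge1$. There are finitely many weights $\gamma_\alpha\ge0$ with $\sum_\alpha\gamma_\alpha\le\Gamma^j$, and tree maps $A_\alpha(x)$ continuous in $x$, such that for all $v$,*
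$$\frac1{j!}\nabla^j\langle v,\phi(x)\rangle=\mathrm{Sym}\sum_\alpha\gamma_\alpha A_\alpha(x)v. \tag{5}$$
*Moreover, if $g=v_0+\langle v,\phi\rangle$ with $\|v\|\le1$, then its Hermite tail satisfies $\|g_{>D}\|\le\varepsilon/10$.*

*Proof.* We prove (5) for each $h_l$ by induction. For $h_0$, the only term is the identity map, with $j=1$ and weight one.

Let $\theta_b$ be the rows of $\Theta_l$. Compose the Taylor expansion of each activation with that of $h_{l-1}$. The degree-$j$ term of $\langle v,h_l\rangle$ is then a sum over $r\ge1$, over compositions $j_1+\dots+j_r=j$, and over choices of tree maps $A_1,\dots,A_r$ of these orders from layer $l-1$. Each choice contributes the product of its weights times
$$\tilde Av=\sum_b v_b\,\frac{\sigma_b^{(r)}}{r!}\ (A_1\theta_b)\otimes\dots\otimes(A_r\theta_b),$$
where derivatives are evaluated at the preactivations.

Let $\mathbf e_b$ be the coordinate vectors. The map $\tilde A$ is the composition of

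- the map $v\mapsto\sum_bv_b(\sigma_b^{(r)}/r!)\,\mathbf e_b^{\otimes r}$, of norm at most $B^r$;
- the map $(\Theta_l^\top)^{\otimes r}$, of norm at most $B^r$;
- the contraction $A_1\otimes\dots\otimes A_r$.

Hence $\|\tilde A\|_{\rm op}\le B^{2r}$.

Join the $r$ trees from left to right. Their non-root nodes keep their subspaces. At the root of the $i$-th tree, use $\operatorname{span}_b\{A_i\theta_b\}$. At the node joining the first $i$ trees, use $\operatorname{span}_b\{A_1\theta_b\otimes\dots\otimes A_i\theta_b\}$. These spans have dimension at most $K$, so $\tilde A/B^{2r}$ is a tree map.

Let $w_l(t)$ be the power series whose $j$-th coefficient is the total weight in degree $j$. Then $w_0=t$ and $w_l=\sum_{r\ge1}(B^2w_{l-1})^r$. Therefore
$$w_\ell(t)=\frac{B^{2\ell}t}{1-(B^2+\dots+B^{2\ell})t}.$$
Its $j$-th coefficient is at most $\Gamma^j$, which proves (5).

In particular, $\|\nabla^\nu g\|\le\nu!\,\Gamma^\nu$ everywhere. Gaussian integration by parts and Parseval's identity give
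$$\sum_{j\ge\nu}\frac{j!}{(j-\nu)!}\|\hat g_j\|^2=\mathbb E\|\nabla^\nu g\|^2\le(\nu\Gamma)^{2\nu}.$$
For $j>D\ge2\nu$, the factorial ratio is at least $(D/2)^\nu$. Thus $\|g_{>D}\|^2\le(2/15)^\nu\le e^{-2\nu}\le(\varepsilon/10)^2$. ∎

Now fix a degree $j$ and a pass, and condition on the training. Let $F=\hat f_j$ belong to a fresh client. With $\bar\Psi$ as at the start of the pass, define
$$J(F)=\min_\beta\big\{\|F-\bar\Psi\beta\|^2+\|\beta\|^2\big\}.$$
The minimizer is $\beta=Q\bar\Psi^\top F$, where $Q=(I+\bar\Psi^\top\bar\Psi)^{-1}$. Its residual is the symmetric tensor
$$F^\perp=F-LF,\qquad L=\bar\Psi Q\bar\Psi^\top,\qquad0\preceq L\preceq I.$$
These objects appear only in the analysis.

**Lemma 4 (Calibration).** *Suppose that both estimates in Step 1 are accurate. Then $\mathbb E\|Z\|^2\le2$. For $1\le q\le j$, we have $\operatorname{tr}(M_q+N_q)\le3$ and*
$$\mathbb E\|F^\perp[a]\|^2\le2\tau^{-D}\langle a,(M_q+N_q)a\rangle. \tag{6}$$

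*Proof.* Let $M'=\Psi^\top M_j\Psi$. Since $T_j$ is symmetric, $M'=\bar\Psi^\top M_j\bar\Psi$. Also $\|M'\|_{\rm op}\le S$.

The matrices $Q$ and $\hat Q=(I+\hat G)^{-1}$ are contractions, and $\|\hat Q-Q\|_{\rm op}\le\delta$ by the resolvent identity. Hence $\|\hat Q\hat M\hat Q-QM'Q\|_{\rm op}\le3S\delta$. As $\mathbb E[ZZ^\top]=\bar\Psi\Sigma\bar\Psi^\top$, we obtain
$$LM_jL\preceq\mathbb E[ZZ^\top]\preceq LM_jL+6S\delta\,\bar\Psi\bar\Psi^\top.$$
Taking traces gives $\operatorname{tr}N_q=\mathbb E\|Z\|^2\le1+6S\delta\cdot SRk\le2$.

Lemma 2 with $q=j$ gives $\mathbb E[FF^\top]\preceq\tau^{-D}M_j$. Therefore $\mathbb E[(LF)(LF)^\top]\preceq\tau^{-D}\mathbb E[ZZ^\top]$, and so
$$\mathbb E\|(LF)[a]\|^2\le\tau^{-D}\langle a,N_qa\rangle.$$
Now use $\|F^\perp[a]\|^2\le2\|F[a]\|^2+2\|(LF)[a]\|^2$ and Lemma 2. ∎

**Lemma 5 (Estimation).** *With probability at least $1-\varepsilon/5$, all estimates are accurate.*

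*Proof.* Condition on a history in which all earlier estimates are accurate. We use Gaussian hypercontractivity [23]: a polynomial $P$ of degree $q$ in Gaussian variables satisfies $\|P\|_{L^r}\le(r-1)^{q/2}\|P\|_{L^2}$ for $r\ge2$.

- An entry of (S1) has second moment at most $(2e)^{2D}$. This follows from $|y|\le1$, Lemma 1 and the independence of the two differences.
- An entry of (S2) has second moment at most $9^D$.
- An entry of (S3) is a product of four polynomials of degree at most $D+1$. By Lemma 4, their second moments are at most $2,2,1,1$. Hölder's inequality bounds the entry's second moment by $4\cdot7^{4(D+1)}$.

Since $D\ge135$, every statistic $Y$ that we use, including the sum of (S1) and (S3), has $\mathbb E\|Y\|_F^2\le V:=p^27^{5D}$. The group average has mean squared error at most $V/m_0$.

We have $\lambda^T\le m^{-2}$. The squared gossip error at any client is at most $\lambda^{2T}(m/m_0)^2\sum_i\|Y_i\|_F^2$, which has expectation at most $V/m_0$. Also $\lambda^T<1/m$, so every entry of the $T$-th power of $W$ is positive. The graph therefore has diameter at most $T$, and all clients adopt the same value.

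The target matrices are positive semidefinite, so projection does not increase the error. By Markov's inequality, the estimate is inaccurate with probability at most $4V/(m_0\delta^2)\le\varepsilon/(10DS)$. Sum this over the at most $2DS$ possible first failures. ∎

**Lemma 6 (Truncation).** *Suppose that all estimates in the pass are accurate. Let $A$ be a tree map for a tree $t$ with $j$ leaves. Suppose that its domain has dimension at most $k$ and that it does not depend on $F$. Then*
$$\big(\mathbb E\|A^\top F^\perp\|^2\big)^{1/2}\le\big(\mathbb E\|U_t^\top F^\perp\|^2\big)^{1/2}+(2j-1)\sqrt{8\tau^{-D}/R}.$$

*Proof.* For a node $\omega$, let $\mathcal V_\omega\subset\mathcal X_\omega$ be the ranges of $U$ and $\Phi$ for the subtree at $\omega$. Let $\Delta_\omega$ project onto $\mathcal X_\omega\ominus\mathcal V_\omega$. Put $K_\omega=K$ at non-root nodes. At the root, put $K_\omega=k$ and $\mathcal S_\omega=\operatorname{range}A$.

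The matrix estimated at $\omega$ is positive semidefinite with trace at most 3. By Weyl's inequality, every unit $a\in\mathcal X_\omega\ominus\mathcal V_\omega$ satisfies
$$\langle a,(M_q+N_q)a\rangle\le\frac3{RK_\omega}+2\delta\le\frac4{RK_\omega},\qquad q=|I_\omega|. \tag{7}$$

List the $2j-1$ nodes with children before parents. In that order, project the legs $I_\omega$ onto $\mathcal V_\omega$. Just before node $\omega$, the accumulated map is $P_{\mathcal X_\omega}\otimes\Pi_\omega$, where $\Pi_\omega$ is an orthogonal projection on the other legs. Just after, it is $P_{\mathcal V_\omega}\otimes\Pi_\omega$. Telescoping gives
$$I=U_tU_t^\top+\sum_\omega\Delta_\omega\otimes\Pi_\omega. \tag{8}$$

For $\|v\|\le1$, the tensor $(\Delta_\omega\otimes\Pi_\omega)Av$ has norm at most one. It lies in $(\Delta_\omega\mathcal S_\omega)\otimes(\mathbb R^d)^{\otimes I_\omega^c}$. Let $(a_b)$ be an orthonormal basis of $\Delta_\omega\mathcal S_\omega$, which has at most $K_\omega$ elements. Since $F^\perp$ is symmetric,
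$$\sup_{\|v\|\le1}\big\langle F^\perp,(\Delta_\omega\otimes\Pi_\omega)Av\big\rangle^2\le\sum_b\|F^\perp[a_b]\|^2.$$
By (6) and (7), the right side has expectation at most $8\tau^{-D}/R$. Insert (8) into $\langle F^\perp,Av\rangle$, take the supremum over $v$, and apply Minkowski's inequality. ∎

**Lemma 7 (Forster and Warmuth [21]).** *Take $n$ i.i.d. samples $(\psi,y)\in\mathbb R^r\times[-1,1]$. Append the test features with label zero and fit least squares. Predict $\hat y$ as $1-h$ times the fitted value at the test point, where $h$ is its leverage. Then*
$$\mathbb E(y-\hat y)^2\le\inf_\beta\mathbb E(y-\langle\beta,\psi\rangle)^2+\frac{4r}{n+1}.$$

*Proof.* Let $\tilde y$ be the fitted value when the true test label is used. Then $\hat y=(1-h)(\tilde y-hy)$, so
$$y-\hat y=(1-h)(y-\tilde y)+h(2-h)y.$$
Since $h\in[0,1]$, convexity gives $(y-\hat y)^2\le(y-\tilde y)^2+4h$. The $n+1$ points are exchangeable. Their leverages sum to at most $r$, and their residual sum of squares is at most that of any fixed $\beta$. ∎

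### A.2 Proof of Theorem 1 and Corollary 1

**Proof Outline.** In some pass, the potential $J$ barely decreases. The residual of that pass is nearly orthogonal to the new features. By Lemma 6 it is then nearly orthogonal to all tree maps, and by Lemma 3 to all benchmark networks.

**Analysis of the Shared Step.** Condition on a training run in which all estimates are accurate. Fix a benchmark body $\phi$ and a degree $1\le j\le D$.

Let $J_s(F)$ be the potential after $s$ passes. It lies in $[0,1]$ and is nonincreasing in $s$. Hence some $s<R$ has
$$\mathbb E[J_s(F)-J_{s+1}(F)]\le1/R.$$
Let $\beta$ and $F^\perp$ be the minimizer and residual for $J_s$.

Give a newly appended block $U_t$ the coefficient $U_t^\top F^\perp/2$, and keep $\beta$ unchanged. Since $\mathrm{Sym}$ is a contraction that fixes $F^\perp$,
$$J_{s+1}(F)\le J_s(F)-\tfrac12\|U_t^\top F^\perp\|^2.$$
Thus $\mathbb E\|U_t^\top F^\perp\|^2\le2/R$ for every tree $t$ with $j$ leaves. For each tree map in (5), Lemma 6 now gives
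$$\mathbb E\|A_\alpha(x)^\top F^\perp\|\le6D\tau^{-D/2}R^{-1/2}.$$

Let $g=v_0+\langle v,\phi\rangle$, and define $\eta_j(F)=\sup_{\|v\|\le1}|\langle F^\perp,\hat g_j\rangle|$. We have $\hat g_j=\mathbb E_x\nabla^jg/\sqrt{j!}$ and $\Gamma\le\sqrt D$. By (5),
$$\mathbb E\eta_j\le\sqrt{j!}\,\Gamma^j\cdot6D\tau^{-D/2}R^{-1/2}\le6D^{D+1}\tau^{-D/2}R^{-1/2}\le\frac{\varepsilon}{10D}. \tag{9}$$

The first-order condition for $\beta$ gives $\langle F^\perp,\bar\Psi\beta\rangle=\|\beta\|^2$. Hence, for every $\|v\|\le1$,
$$\|F-\hat g_j\|^2\ge\|F^\perp\|^2+2\langle F^\perp,\bar\Psi\beta-\hat g_j\rangle\ge J_s(F)-2\eta_j\ge J_R(F)-2\eta_j. \tag{10}$$

Let $\beta_j$ be the minimizer for $J_R(\hat f_j)$, so that $\|\beta_j\|\le1$. Define
$$P_f=\hat f_0+\sum_{j=1}^D\langle\Psi_j\beta_j,H_j\rangle.$$
Since $\|f\|\le1$, we have $\|f_{>D}\|^2\le\|f_{>D}-g_{>D}\|^2+2\|g_{>D}\|$. Parseval's identity, (10) and Lemma 3 give
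$$\|f-P_f\|^2\le\sum_{j=1}^DJ_R(\hat f_j)+\|f_{>D}\|^2\le\|f-g\|^2+2\sum_{j=1}^D\eta_j+\frac\varepsilon5.$$

This holds for all admissible heads simultaneously. Add the label-noise variance, minimize over the head, and average over the rule using (9). Then take the infimum over $\phi$. We obtain
$$\mathbb E\big(y-P_f(x)\big)^2\le\mathrm{OPT}+2\varepsilon/5,\qquad x\sim N(0,I_d). \tag{11}$$

**Analysis of the Personal Step.** Put $\beta(f)=(\hat f_0,\beta_1,\dots,\beta_D)$. By Lemma 1 with $\rho=1$, the mean of $\langle\beta(f),\psi(x)\rangle$ over the frozen noise is $P_f(x)$. Its variance, averaged over $x$, is at most
$$\sum_j\frac{e^j\|\Psi_j\beta_j\|^2}{S'}\le\frac{De^DS}{S'}\le\frac\varepsilon5.$$
Together with (11), this gives
$$\mathbb E\big(y-\langle\beta(f),\psi(x)\rangle\big)^2\le\mathrm{OPT}+3\varepsilon/5. \tag{12}$$

For a client not used in training, the shift is independent of its rule, of $\psi$ and of $\beta(f)$. Averaging (1) over the shift gives $N(0,I_d)$. The left side of (12) is therefore the expected risk of $\beta(f)$ on that client's own distribution.

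Apply Lemma 7 conditionally on the client and the body. The body has at most $1+DSRk$ outputs, so $n\ge\Lambda k$ samples give expected excess risk at most $\varepsilon/5$.

**Obtaining the Final Bound.** After accurate training, the expected risk is at most $\mathrm{OPT}+4\varepsilon/5$. Otherwise, Lemma 7 with $\beta=0$ bounds it by $1+\varepsilon/5$. By Lemma 5, the overall expected risk is at most
$$\Big(\mathrm{OPT}+\frac{3\varepsilon}5\Big)+\frac\varepsilon5+\frac\varepsilon5=\mathrm{OPT}+\varepsilon.$$

Training uses at most $2DSm_0\le\Lambda K^2(d+K^2)^2$ clients. It takes at most $(4DS+1)T$ rounds, including the distribution of the frozen noise. All stored matrices have side at most $p\le(D/\tau)^{O(D)}(d+K^2)$. Evaluating a tree on a product tensor costs $O(D(dRK+R^3K^3))$ operations. The resource bounds follow, which proves Theorem 1.

For Corollary 1, simulate the training clients by querying labels at inputs drawn from (1) with $\tau=1/2$, and average their statistics directly. Inequality (12) holds as before. Fit the head on samples from $N(0,I_d)$ and apply Lemma 7. ∎

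### A.3 Proof of Theorem 2

Fix an integer $s>8a$. In $L^1(N(0,1))$, tanh lies outside the closed subspace of polynomials of degree below $s$. By the Hahn–Banach theorem, some $\chi:\mathbb R\to[-1,1]$ is orthogonal to these polynomials and has $\kappa:=\mathbb E[\chi\tanh]>0$. Set $\varepsilon=\kappa^2/2$.

For a unit vector $\theta$, give every client labels $y\in\{\pm1\}$ with $\mathbb E[y\mid x]=\chi(\langle\theta,x\rangle)$. The predictor $\kappa\tanh\langle\theta,x\rangle$ shows that $\mathrm{OPT}\le1-2\varepsilon$. We may clip predictions to $[-1,1]$. Risk at most $\mathrm{OPT}+\varepsilon$ then requires $\mathbb E[y\hat y]\ge\varepsilon/2$.

Let $P_0$ be the law of $n$ samples whose labels are independent uniform signs. The likelihood ratio is
$$L_\theta=\prod_{l\le n}\big(1+y_l\,\chi(\langle\theta,x_l\rangle)\big).$$
The Hermite expansion of $\chi$ starts at degree $s$ or higher, so
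$$\big|\mathbb E_0(L_\theta-1)(L_{\theta'}-1)\big|\le2^n|\langle\theta,\theta'\rangle|^s.$$

Two uniform unit vectors have absolute overlap above $t$ with probability at most $2e^{-dt^2/2}$. For large $d$, there are therefore $\lceil e^{2\sqrt d}\rceil$ unit vectors with pairwise absolute overlaps at most $3d^{-1/4}$. For distinct vectors in this set, the correlation above is at most $d^{-2a}/2$.

Suppose that a query's mean exceeds its mean under $P_0$ by more than $d^{-a}$ for $N$ of these vectors. By Cauchy–Schwarz,
$$N^2d^{-2a}\le2^nN+N^2d^{-2a}/2,$$
so $N\le2^{n+1}d^{2a}$. The same holds for deviations of the opposite sign.

Fix the algorithm's random bits and answer every query with its mean under $P_0$. Treat $y\hat y$ as one more query, whose mean under $P_0$ is zero. For all but an $o(1)$ fraction of the vectors, every answer is within tolerance and $\mathbb E_\theta[y\hat y]\le d^{-a}$.

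Let the oracle return the mean under $P_0$ whenever that is allowed. Averaged over $\theta$ and the random bits, the correlation $\mathbb E[y\hat y]$ is then $o(1)$. For large $d$ this is below $\varepsilon/2$, so the guarantee fails for some $\theta$. ∎
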